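# A SHORT PROOF OF THE CONNORS–KUMAR THEOREM ON SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

For simulated annealing on a finite, connected, weakly reversible state space, Connors and Kumar determined exactly when a global minimum is hit with probability one from every initial state. We give a short, self-contained proof of their theorem for all cooling schedules that tend to zero and are nonincreasing up to a constant factor. The proof rests on one inequality between weighted occupation times, obtained by pairing each entry into a set with the preceding exit. It needs no recurrence orders, no solution of balance equations and no hierarchy of cycles.

Under the same assumptions, the inequality also gives the Potential Theorem of Connors and Kumar, and Hajek's result that the same cooling condition implies convergence in probability to the set of global minima.

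Keywords: Simulated Annealing, Weak Reversibility, Occupation Times.

## 1 INTRODUCTION

Simulated annealing seeks the minimum of a cost $W$ on a finite set by running a Markov chain $\{x(t)\}$ that moves from $i$ to $j\ne i$ with probability

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{\max(0,W_j-W_i)}.$$

Suppose that the chain is connected and weakly reversible, and that $\epsilon(t)$ tends to zero and is nonincreasing up to a constant factor. Let $d^*$ be the largest climb that any state requires in order to reach a global minimum. Connors and Kumar [1, Theorem 6] proved, assuming also that some power of $\epsilon(t)$ is summable, that

(i) if $\sum_t\epsilon(t)^{d^*}=\infty$, then a global minimum is hit with probability one, and the Cesàro averages of the probability of being at one have upper limit 1;

(ii) if $\sum_t\epsilon(t)^{d^*}<\infty$, then from some initial state there is a positive probability of never hitting one.

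We derive both statements from an estimate for the sums

$$\sum_t\epsilon(t)^{h-W_j}\Pr(x(t)=j).$$

For states that communicate at height $h$, these sums are comparable up to a boundary term, uniformly over all time intervals (Lemma 1). Comparing a state with a global minimum gives (i). Comparing with the initial state, for which the boundary term vanishes, gives (ii).

The complete proof consists of Lemmas 1 and 2 and the proof of Theorem 2, and it quotes no outside result. Two further consequences are not needed for it: the Potential Theorem of [1] (Theorem 1), and the strengthening of (i) to convergence in probability (Theorem 3).

**Background**

The closest earlier work is that of Connors and Kumar [1], [2]. The idea of weighting the alternating entries and exits of a set by a power of $\epsilon(t)$ is theirs. They retain from it the critical exponents at which certain series diverge, called recurrence orders, and obtain balance equations for these. In [1] an analysis of the equations by cycles of maximal flow leads to the Potential Theorem, and (i) and (ii) then follow by adapting a further argument from [2]. Borkar [3] gave a pathwise version of recurrence orders, and Niemiro and Pokarowski [4] and Niemiro [5] used such orders to study tail events. Hannig, Chong and Kulkarni [6] treat relative frequencies of visits by elementary sample path arguments.

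Our contribution is to match the weight to the lowest arc leaving the set, and to keep the resulting inequality with its constants on a finite time interval. This replaces both the analysis of the balance equations and the argument taken from [2]. The set is grown one state at a time, much as in Prim's spanning tree algorithm [7]. We know of no earlier statement of Lemma 1.

Weak reversibility and the condition $\sum_t\epsilon(t)^{d^*}=\infty$ are due to Hajek [8], who showed that for nonincreasing schedules the condition characterizes convergence in probability. Other approaches to convergence use comparison with chains at fixed temperature (Tsitsiklis [9]), functional inequalities for reversible chains (Holley and Stroock [10]), or large deviation estimates on cycles (Catoni [11], Trouvé [12]). The strategy of Section 4, that on a suitable time scale the chain leaves shallow wells and stays in deep ones, goes back to [8] and [9]. Here both estimates come directly from Lemma 1.

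## 2 WEIGHTED OCCUPATION TIMES AND THEIR COMPARISON

Let $X$ be a finite set with at least two states. Subtracting a constant from the costs, we take $\min_iW_i=0$. Put $M:=\{i:W_i=0\}$ and $W_{\max}:=\max_iW_i$. For $t=0,1,\ldots$ the transition probabilities are

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{\max(0,W_j-W_i)}\quad(j\neq i),\qquad p_{ii}(t)=1-\sum_{j\ne i}p_{ij}(t),\tag{1}$$

where $c_{ij}\ge0$ and $\sum_{j\ne i}c_{ij}\le1$. The schedule satisfies

$$0<\epsilon(t)<1,\tag{2}$$

$$\epsilon(t)\le\kappa\,\epsilon(s)\quad\text{for all }t\ge s,\text{ with a constant }\kappa\ge1,\tag{3}$$

$$\epsilon(t)\to0.\tag{4}$$

Condition (4) is weaker than the summability assumption of [1]. We write $\pi_i(t):=\Pr(x(t)=i)$. The initial distribution is arbitrary, and conditioning on $x(s)=i$ means starting the chain from $i$ at time $s$.

An *arc* is a pair $(i,j)$ with $i\neq j$ and $c_{ij}>0$. Let $c_*$ be the least $c_{ij}$ over all arcs. We assume that the chain is *connected*: a path of arcs leads from any state to any other.

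**Definition 1** *The* height *of a path is the largest cost on it, endpoints included. The least height of a path from $i$ to $j$ is denoted $\Phi(i,j)$, with $\Phi(i,i):=W_i$.*

Joining paths gives $\Phi(i,k)\le\max(\Phi(i,j),\Phi(j,k))$. An arc $(i,j)$ has height $H_{ij}:=\max(W_i,W_j)$, and (1) reads

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{H_{ij}-W_i}.\tag{5}$$

**Assumption 1 (Weak Reversibility)** *$\Phi(i,j)=\Phi(j,i)$ for all $i,j\in X$.*

This is the condition of [1] and [8] that reachability at each height be symmetric. All the assumptions above are in force throughout the paper.

**Definition 2** *For a given time interval $s\le t<n$, put*

$$S_j(h):=\sum_{t=s}^{n-1}\epsilon(t)^{h-W_j}\pi_j(t),\qquad Z(a):=\sum_{t=s}^{n-1}\epsilon(t)^a.$$

*We call $S_j(h)$ the* weighted occupation time *of $j$ at height $h$.*

**Example 1** Take two states with $W_1=0$, $W_2=1$ and $c_{12}=c_{21}=1$, and let $x(s)=1$. Then $S_1(1)$ and $S_2(1)$ are the expected numbers of upward and downward moves. Each downward move follows an upward one, so $S_2(1)\le S_1(1)$. For $h>1$ the same moves are counted with weight $\epsilon(t)^{h-1}$, and (3) gives $S_2(h)\le\kappa^{h-1}S_1(h)$. ■

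The same count works with a set of states in place of state 1.

**Lemma 1 (Comparison)** *Let $i\in X$, $h\ge W_i$ and $R:=\{j:\Phi(i,j)\le h\}$. For every interval $s\le t<n$ and every distribution of $x(s)$,*

$$\sum_{j\in R}S_j(h)\le\Big(1+\frac{\kappa^h}{c_*}\Big)^{|X|}\Big(S_i(h)+\Pr(x(s)\ne i)\Big).\tag{6}$$

**Proof:** Write $S_j:=S_j(h)$, $S(A):=\sum_{j\in A}S_j$ and $b:=\Pr(x(s)\ne i)$. It suffices to show that whenever $i\in A\subsetneq R$, some $k\in R\setminus A$ satisfies

$$c_*S_k\le\kappa^hS(A)+b.\tag{7}$$

Indeed, adding $k$ to $A$ then multiplies $S(A)+b$ by at most $1+\kappa^h/c_*$, and fewer than $|X|$ additions lead from $\{i\}$ to $R$.

Take an arc of least height $H$ among all arcs leaving $A$. Some path of height at most $h$ runs from $i$ to $R\setminus A$, so $0\le H\le h$. By weak reversibility, a path of height at most $H$ leads from the head of the chosen arc back to its tail. This path contains an arc $(k,l)$ entering $A$. Then $H_{kl}\le H$. Also $k\in R\setminus A$, because $k$ is reached from $A$ at height at most $H$.

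Give a transition made at time $t$ the weight $\epsilon(t)^{h-H}$. By (5), the expected total weight of the transitions along an arc $(u,v)$ during the interval is

$$F_{uv}=c_{uv}\sum_{t=s}^{n-1}\epsilon(t)^{H_{uv}-H}\,\epsilon(t)^{h-W_u}\pi_u(t).$$

Since $H_{kl}\le H$, we have $F_{kl}\ge c_*S_k$. Every arc $(u,v)$ leaving $A$ has $H_{uv}\ge H$, so $F_{uv}\le c_{uv}S_u$.

On each sample path, entries into $A$ and exits from $A$ alternate. Pair each entry with the exit just before it in the interval. By (3), the entry weighs at most $\kappa^h$ times as much as that exit. At most one entry is unpaired, it can occur only if $x(s)\notin A$, and its weight is at most 1. Taking expectations,

$$c_*S_k\le F_{kl}\le\kappa^h\sum_{u\in A,\;v\notin A}F_{uv}+b\le\kappa^hS(A)+b,$$

which is (7). ■

From now on, $K$ denotes the constant in (6) for $h=2W_{\max}$. It serves for all smaller $h$, and it does not depend on the time interval or the initial distribution.

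**Lemma 2** *The following bounds hold on every interval $s\le t<n$.*

1. *Let $0\le a\le W_{\max}$ and $\delta>0$. If $\Phi(i,m)\le W_i+a$ for some $m$ with $W_m\le W_i-\delta$, then*
$$\sum_{t=s}^{n-1}\epsilon(t)^a\pi_i(t)\le K\big(1+Z(a+\delta)\big).\tag{8}$$

2. *For every $i\in X$ and $a>0$,*
$$\Pr\Big(\max_{s\le t\le n}W_{x(t)}\ge W_i+a\;\Big|\;x(s)=i\Big)\le K\,Z(a).\tag{9}$$

**Proof:** Put $h:=W_i+a$.

1. Since $\Phi(m,i)\le h$, Lemma 1 applied at $m$ gives $S_i(h)\le K(1+S_m(h))$. The left side of (8) is $S_i(h)$, and $S_m(h)\le Z(a+\delta)$.

2. We may assume $h\le W_{\max}$, as otherwise the probability is zero. Start the chain at $x(s)=i$. Its first move to a state of cost at least $h$ is made from some $j$ with $W_j\le\Phi(i,j)<h$. From such a $j$, a move of this kind at time $t$ has probability at most $\epsilon(t)^{h-W_j}$. Summing over $j$ and $t$ and using Lemma 1, we bound the probability in (9) by
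$$\sum_{j:\,\Phi(i,j)<h}S_j(h)\le K\,S_i(h)\le K\,Z(a).\qquad■$$

## 3 THE POTENTIAL THEOREM AND HITTING A GLOBAL MINIMUM

We first recover Theorem 5 of [1]. It is not used in the proof of Theorem 2.

**Definition 3** ([1], [2]) *If $\sum_t\pi_i(t)<\infty$, the* recurrence order *of $i$ is $\beta_i:=-\infty$. Otherwise let*

$$p:=\sup\Big\{c\ge0:\sum_t\epsilon(t)^c\pi_i(t)=\infty\Big\}.$$

*Put $\beta_i:=p$ if the supremum is attained or infinite, and $\beta_i:=p^-$ if not, with the convention $p^-+w=(p+w)^-$. An arc $(i,j)$ is* recurrent *if $\sum_t\pi_i(t)p_{ij}(t)=\infty$.*

**Theorem 1 (The Potential Theorem)** *If a path of recurrent arcs leads from $i$ to $j$, then $\beta_i+W_i=\beta_j+W_j$. In particular, $\beta+W$ is constant on each recurrently connected set in the sense of [1].*

**Proof:** It is enough to treat one recurrent arc $(i,j)$. For a state $k$, let $J_k$ be the set of real $h$ with $\sum_{t\ge0}\epsilon(t)^{h-W_k}\pi_k(t)=\infty$. By (2), this set is closed downward. By (5), recurrence of the arc means that $H_{ij}\in J_i$.

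For $h\ge H_{ij}$, apply Lemma 1 at $i$ and at $j$, with $s=0$ and $n\to\infty$. It shows that $h\in J_i$ if and only if $h\in J_j$. Both sets therefore contain $H_{ij}$ and everything below it, so $J_i=J_j$. As $H_{ij}\ge W_i,W_j$, neither order is $-\infty$. Hence $\beta_i+W_i$ and $\beta_j+W_j$ both equal the supremum of this common set, marked with a minus when it is finite and not attained. ■

We come to the main result.

**Definition 4** *Let $d_i:=\min_{m\in M}\Phi(i,m)-W_i$ be the least climb needed to reach $M$ from $i$. The* depth *of the problem is $d^*:=\max_id_i$.*

**Theorem 2 (The Connors–Kumar Theorem)** *Let the chain (1) be connected and weakly reversible, and let the schedule satisfy (2)–(4).*

1. *If $\sum_t\epsilon(t)^{d^*}=\infty$, then from every initial state*
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Pr(x(t)\in M)=1,\tag{10}$$
*and $M$ is hit with probability one.*

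2. *If $\sum_t\epsilon(t)^{d^*}<\infty$, then from some initial state*
$$\Pr(x(t)\notin M\text{ for all }t\ge1)>0.$$

**Proof:** Write $d:=d^*$.

1. Let $q(t):=\Pr(x(t)\notin M)$, and choose $\delta>0$ with $W_i\ge\delta$ for all $i\notin M$. Then (8) holds with $a=d$ for every $i\notin M$. Summing over these states,
$$\sum_{t=1}^N\epsilon(t)^dq(t)\le K|X|\Big(1+\sum_{t=1}^N\epsilon(t)^{d+\delta}\Big)=o\Big(\sum_{t=1}^N\epsilon(t)^d\Big),\tag{11}$$
because $\epsilon(t)\to0$ and the last sum diverges. Hence $\inf_{t\ge1}q(t)=0$. The probability of never hitting $M$ is at most this infimum, so it is zero.

   To remove the weights, put $g(t):=\min_{1\le r\le t}\epsilon(r)^d$. This sequence is nonincreasing, and $g(t)\le\epsilon(t)^d\le\kappa^dg(t)$ by (3). If (10) fails, then for some $\eta>0$ the partial sums of $\eta-q(t)$ are bounded above by a constant $C$. Summation by parts gives
$$\sum_{t=1}^Ng(t)\big(\eta-q(t)\big)\le C\,g(1)\quad\text{for all }N.$$
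But the left side tends to $+\infty$ by (11). This proves (10).

2. Here $d>0$, so the nonempty set $D:=\{i:d_i=d\}$ is disjoint from $M$. To reach $M$ from $i\in D$, the chain must visit a state of cost at least $W_i+d$. Choose $s$ with $K\sum_{t\ge s}\epsilon(t)^d\le1/2$. Letting $n\to\infty$ in (9),
$$\Pr\big(x(t)\notin M\text{ for all }t\ge s\mid x(s)=i\big)\ge1/2\quad\text{for every }i\in D.\tag{12}$$

   Every arc $(i,j)$ leaving $D$ has $W_j>W_i$. Otherwise $i$ could reach $M$ through $j$ at height $\max(W_i,W_j+d_j)<W_i+d$. By (1) and (2), the probability of leaving $D$ in any one step is therefore less than 1. So a chain started in $D$ stays in $D$ through time $s$ with positive probability, and (12) and the Markov property complete the proof. ■

**Remark 1** The summation by parts also proves Theorem 1 of [1], which is (10) with $M$ replaced by the set of states of largest recurrence order, for chains with arbitrary exponents in (1). The sets $\{c\ge0:\sum_t\epsilon(t)^c\pi_i(t)=\infty\}$ are nested, finite in number and not all empty. Pick $c$ in the largest of them and in no strictly smaller one. Let $q(t)$ be the probability of being at a state whose order is not the largest. Then $\sum_t\epsilon(t)^cq(t)<\infty=\sum_t\epsilon(t)^c$, and the argument following (11) applies with $c$ in place of $d$. ■

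## 4 CONVERGENCE IN PROBABILITY

Lemma 2 is uniform in the time interval, so it also controls the distribution at a single time. For nonincreasing schedules the next theorem is due to Hajek [8].

**Definition 5** *For $j\notin M$, let $e_j:=\min\{\Phi(j,m)-W_j:W_m<W_j\}$ be the least climb needed to reach a state of smaller cost.*

Clearly $0\le e_j\le d_j\le d^*$.

**Theorem 3** *Under the assumptions of Theorem 2, let $j\notin M$ and $\sum_t\epsilon(t)^{e_j}=\infty$. Then $\pi_j(n)\to0$ from every initial state. Consequently, $\Pr(x(n)\in M)\to1$ from every initial state if and only if $\sum_t\epsilon(t)^{d^*}=\infty$.*

**Proof:** Write $e:=e_j$, let $m$ attain the minimum in Definition 5, and put

$$B:=\{i:\Phi(i,j)\le W_i+e\}.$$

Choose $\delta>0$ so that $W_m\le W_j-\delta$ and $\Phi(i,j)\ge W_i+e+\delta$ for all $i\notin B$.

Every $i\in B$ has $W_i\ge W_j$. Otherwise $\Phi(j,i)\le W_i+e<W_j+e$ would contradict the minimality of $e$. Hence $W_m\le W_i-\delta$, and a path through $j$ shows that $\Phi(i,m)\le W_i+e$. On any interval $s\le t<n$, (8) now gives

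$$\sum_{t=s}^{n-1}\epsilon(t)^e\Pr(x(t)\in B)\le K|X|\big(1+Z(e+\delta)\big).$$

To reach $j$ from a state outside $B$, the chain must climb at least $e+\delta$. Applying (9) from time $t$,

$$\pi_j(n)\le\Pr(x(t)\in B)+K\,Z(e+\delta)\quad\text{for }s\le t<n.$$

Averaging over $t$ with weights $\epsilon(t)^e$ yields

$$\pi_j(n)\le\frac{K|X|\big(1+Z(e+\delta)\big)}{Z(e)}+K\,Z(e+\delta).\tag{13}$$

Fix $L\ge1$. For large $n$, take the largest $s$ for which $Z(e)\ge L$. Then $Z(e)\le L+1$, and $s\to\infty$ as $n\to\infty$ because $\sum_t\epsilon(t)^e$ diverges. Thus

$$Z(e+\delta)\le(L+1)\sup_{t\ge s}\epsilon(t)^\delta\to0,$$

and (13) gives $\limsup_n\pi_j(n)\le K|X|/L$. Since $L$ is arbitrary, $\pi_j(n)\to0$.

If $\sum_t\epsilon(t)^{d^*}=\infty$, this applies to every $j\notin M$. The converse follows from part 2 of Theorem 2. ■

## 5 CONCLUSIONS

For finite, connected, weakly reversible annealing chains satisfying (2)–(4), both halves of the Connors–Kumar theorem follow from inequality (6), as do the Potential Theorem and Hajek's criterion for convergence in probability. The proof of (6) uses weak reversibility once, to find an arc entering a set that is no higher than the lowest arc leaving it. The algorithms of [1] for solving the balance equations with general exponents address a separate question, which is not treated here.
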